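\documentclass[aps,pre,nofootinbib,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{{\rm d}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Two morphs in a cyclic environment:\\ the best order of seasons and the exact threshold of polymorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selection between two morphs is described by the continuous-time replicator equation with bounded periodic pay-offs of arbitrary amplitude and period. The share of time taken by each season (the climate) is fixed, and the order of the seasons is varied. We prove a rearrangement theorem: if the mean invasion rates are non-zero, the extreme frequencies of periodic polymorphisms are reached by sorting the seasons according to the polar angle of their two invasion rates. When one morph is favoured on average at all frequencies, this yields a critical period, possibly infinite. Below it no order of the seasons prevents fixation. Above it the clockwise order always gives a stable polymorphism, while the reversed order never does. We also find a necessary and sufficient condition for an arbitrary climate to support a stable polymorphism under some order and period, and a sharp lower bound on the seasonal selection that saves a morph which is inferior on average. For genetic selection, the rate of convergence to a periodic polymorphism equals the mean fitness deficit of the population relative to the heterozygote.
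\end{abstract}

\maketitle

\section{Introduction}

Selection changes with the seasons, and a morph that does well in one part of the year may do badly in another. Whether such changes can keep several morphs in one population is an old question \cite{dempster,levins} that is still debated \cite{novak,wittmann,stollmeier}. The shell colours of {\it Cepaea} \cite{cook} and the seasonal oscillations of allele frequencies in {\it Drosophila} \cite{wittmann} are familiar examples.

For two morphs the classical answer is the invasion criterion \cite{haldane,nagylaki}. If each morph grows on average when it is rare, both persist, and the polymorphism is called protected. This criterion is sufficient. It involves neither the length of the environmental cycle nor the order of the seasons.

Allahverdyan, Babajanyan and Hu \cite{prl,abh} showed that the criterion is not necessary, even in a rapid environment. Expanding in the period, they found that selection coefficients which oscillate out of phase can maintain a morph that is inferior on average at every frequency. They observed numerically that the effect survives in slower environments, and that it lowers the mean fitness. Their expansion cannot tell which environments maintain such a polymorphism outside the rapid limit, or how long the cycle has to be.

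Here we treat these questions without approximation, for two morphs in an infinite population. We separate the {\it climate}, which says how often each season occurs, from the {\it calendar}, which says in what order. The main result identifies the extremal calendar for every climate with non-zero mean invasion rates and for every period. A question about all orders of the seasons thereby becomes a question about one scalar equation. We also determine exactly which climates allow a stable polymorphism.

The selection equation is an Abel equation. Such equations can have arbitrarily many periodic solutions \cite{linsneto}, and much work aims at bounding this number. The closest results are the uniqueness criterion of \'Alvarez, Gasull and Giacomini \cite{agg}, for coefficients confined to a half-plane, and the multiplicity bound of Yu, Huang and Liu \cite{yhl}, for coefficients that turn once around the origin. They count the cycles of a given equation, whereas we compare different equations. In the rapid limit our comparison corresponds to the fact that sorting the sides of a closed polygon by direction maximizes its area \cite{bbmp}. The proof uses Pontryagin's adjoint variable \cite{pontryagin}. That this variable runs along a convex curve is familiar from isoperimetric and sub-Finsler problems \cite{busemann,lokut}.

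Section \ref{rep} fixes the notation. Section \ref{order} proves the rearrangement theorem. Section \ref{fit} relates fitness to stability, and section \ref{clim} uses this relation to characterize the climates that allow polymorphism. Section \ref{emer} derives the critical period and the minimal amount of selection. Section \ref{pd} applies the results to the prisoner's dilemma, and section \ref{sum} lists open problems.

\section{Replicator dynamics}
\label{rep}

\subsection{Seasons, climates and calendars}

Let $p$ and $q=1-p$ be the frequencies of morphs 1 and 2, and let $a_{kl}(t)$ be the pay-offs. The replicator equation is
\begin{equation}
\dot p=pq\,(q\alpha+p\beta),\qquad \alpha=a_{12}-a_{22},\qquad \beta=a_{11}-a_{21}.
\end{equation}
Thus $\alpha$ is the advantage of morph 1 when it is rare, and $\beta$ is its advantage when it is common. In the notation of \cite{abh}, $\alpha=A$ and $\beta=A-B$. With
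\[
x=\ln(p/q),\qquad \eta(x)=(q,p),\qquad u=(\alpha,\beta),
\]
the equation reads
\begin{equation}
\label{eq}
\dot x=u(t)\cdot\eta(x).
\end{equation}

A {\it season} is a vector $u\in\mathbb R^2$. A {\it climate} is a probability measure $\nu$ on $\mathbb R^2$ with bounded support. A {\it calendar} for $\nu$ is a measurable function $U$ of period 1 whose values on $[0,1]$ have distribution $\nu$. A calendar and a period $T$ give the environment $u(t)=U(t/T)$. A bar denotes the average over a period. Relations involving $u(t)$ are meant for almost all $t$.

A calendar is {\it clockwise} if
\begin{equation}
\label{cw}
U=|U|(\cos\theta,\sin\theta),\qquad \theta\ \text{non-increasing},\qquad \theta(\tau+1)=\theta(\tau)-2\pi .
\end{equation}
Jumps of $\theta$ are allowed, so every climate has a clockwise calendar. Running it backwards gives an {\it anticlockwise} calendar. In genetics ($a_{12}=a_{21}$) the clockwise order of the four quadrants is: allele 1 favoured, heterozygote advantage, allele 2 favoured, heterozygote disadvantage.

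A {\it cycle} is a $T$-periodic solution with $0<p<1$. It is {\it stable} if it attracts all nearby solutions. Polymorphism is {\it protected} if $\ba>0>\bb$.

\subsection{The period map}

Cycles are the fixed points of the period map $P:x(0)\mapsto x(T)$. We use five elementary facts, which are justified in Appendix \ref{app}.

(F1) $P$ is increasing and real analytic. The value $P(x)$ is jointly continuous in $x$ and $u$, for bounded weak-$*$ convergence of $u$.

(F2) $P(x)-x$ tends to $T\ba$ as $x\to-\infty$, and to $T\bb$ as $x\to+\infty$. The limits are uniform for bounded $T$ and $|u|$.

(F3) If $x_1<x_2$, $P(x_1)>x_1$ and $P(x_2)\le x_2$, then a cycle starts in $(x_1,x_2]$. If $P(x_2)<x_2$, a stable cycle starts there.

(F4) If $\dot y\ge u\cdot\eta(y)$ on a time interval, then the solution of (\ref{eq}) with the same initial value ends at or below $y$. It ends strictly below if the inequality is strict on a set of positive measure.

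(F5) If all seasons lie on one line through the origin, then $P$ is the time-$T$ map of the averaged equation $\dot x=\bar u\cdot\eta(x)$.

\section{The best order of seasons}
\label{order}

\subsection{The adjoint curve}

To a solution of (\ref{eq}) we attach a curve in the open positive quadrant:
\begin{equation}
\label{ell}
\ell(t)=\psi(t)\,(q,p),\qquad \psi(t)=\exp\Big[-\int_0^t pq\,(\beta-\alpha)\,\dd s\Big].
\end{equation}
Then $x=\ln(\ell_2/\ell_1)$ and $\psi(T)=1/P'$. Linearizing (\ref{eq}) shows that a perturbation $\delta u$, at fixed $x(0)$, has the first-order effect
\begin{equation}
\label{var}
\psi(T)\,\delta x(T)=\int_0^T\ell\cdot\delta u\,\dd t .
\end{equation}
Differentiation of (\ref{ell}) gives $\dot\ell_1=-\psi pq\,\beta$ and $\dot\ell_2=\psi pq\,\alpha$. Writing $Ju=(-\beta,\alpha)$ for the anticlockwise quarter turn, we get
\begin{equation}
\label{adj}
\dot\ell=\frac{\ell_1\ell_2}{\ell_1+\ell_2}\,Ju .
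\end{equation}
So the current season is always normal to the curve.

For a fixed vector $n\ne0$ we also need the function
\begin{equation}
\label{h}
h(u,x)=\frac{u\cdot\eta(x)}{n\cdot\eta(x)},\qquad
\frac{\partial h}{\partial x}=-\frac{pq\;n\cdot Ju}{(n\cdot\eta)^2},
\end{equation}
on the interval where $n\cdot\eta(x)>0$. Along a solution in this interval, $h(u,x)$ is the time derivative of $\int^x\dd x'/(n\cdot\eta(x'))$.

\subsection{Slowing the environment}

\begin{lemma}
\label{slow}
Let $K$ be a compact convex subset of the open positive quadrant with non-empty interior, and let $x_K=\min_{z\in K}\ln(z_2/z_1)$. Suppose that on some time interval $\ell(t)\in K$ and
\begin{equation}
\label{normal}
u(t)\cdot(z-\ell(t))\ge0\quad\text{for all }z\in K.
\end{equation}
Then for each $\sigma\ge1$ there is a smooth function $S$ with $S(x_K)\le x_K$ such that $y(t)=S(x(t))$ obeys
\begin{equation}
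\label{super}
\dot y\ge\sigma\,u\cdot\eta(y).
\end{equation}
If $\sigma>1$ and $\ell$ goes once around $\partial K$, then (\ref{super}) is strict on a set of positive measure. If (\ref{normal}) holds with the opposite sign, a smooth $S$ satisfying (\ref{super}) exists for each $0<\sigma\le1$.
\end{lemma}

By (\ref{super}), fact (F4) applies to $y(t/\sigma)$ in the environment $u(t/\sigma)$.

{\it Proof.} Let $\gamma>1$ be the largest number for which $K$ meets $\gamma K$. Choose $z_*\in K$ with $\gamma z_*\in K$. The interiors of $K$ and $\gamma K$ are disjoint, so a line through $\gamma z_*$ separates these sets. For a suitable normal $n$ of this line,
\[
n\cdot z_*\le n\cdot z\le\gamma\,n\cdot z_*\qquad(z\in K).
\]
Since $K$ has interior, $n\cdot z_*>0$. Decompose
\[
\ell=\lambda z_*+\zeta\,Jn,\qquad \lambda=\frac{n\cdot\ell}{n\cdot z_*}\in[1,\gamma],
\]
and put $\xi=\ln(z_{*2}/z_{*1})$. As $\det(z_*,\ell)=\zeta\,n\cdot z_*$, the sign of $\zeta$ is that of $x-\xi$. The point $\lambda z_*$ belongs to $K$. Inserting it in (\ref{normal}) gives
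\begin{equation}
\label{sign}
\zeta\;n\cdot Ju\ge0 .
\end{equation}

Define $\Psi(x)=\int_\xi^x\dd x'/(n\cdot\eta(x'))$ on the interval where $n\cdot\eta>0$. This is an increasing map onto $\mathbb R$, because $n\cdot\eta$ is bounded and has a simple zero at any finite endpoint. Put $S=\Psi^{-1}(\sigma\Psi)$. For $\sigma\ge1$ this map moves points away from $\xi$. Hence $S(x_K)\le x_K$, and $(y-x)\,n\cdot Ju\ge0$ by (\ref{sign}). Now (\ref{h}) yields
\[
\frac{\dot y}{n\cdot\eta(y)}=\sigma h(u,x)\ge\sigma h(u,y),
\]
which is (\ref{super}).

For $\sigma>1$ the inequality is strict wherever (\ref{sign}) is strict. On a full circuit this happens on a set of positive measure, because $\oint\zeta\,\dd(n\cdot\ell)$ is the area of $K$. In the last case of the lemma, $\zeta\,n\cdot Ju\le0$ and $S$ moves points towards $\xi$. So again $(y-x)\,n\cdot Ju\ge0$. \done

\subsection{Finitely many seasons}

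Let $v_1,\dots,v_m$ be non-zero vectors with distinct directions, whose sum has a positive first component. A {\it schedule} is a measurable function $w$ on $[0,m]$ with
\begin{equation}
\label{sched}
w_i\ge0,\qquad \sum_iw_i=1,\qquad \int_0^m w_i\,\dd t=1 .
\end{equation}
It defines the environment $u=\sum_iw_iv_i$ of period $m$, with period map $P_w$. A schedule may split, repeat and mix the seasons. Schedules form a convex weak-$*$ compact set, which is invariant under cyclic shifts of time.

\begin{lemma}
\label{finite}
Suppose that $P_w(x_1)\le x_1$ for some schedule $w$. For $\sigma\ge1$, let the $v_i$ act in clockwise order, each for a time $\sigma$. This environment has a cycle on which $\min x\le x_1$.
\end{lemma}

{\it Proof.} If all $v_i$ are parallel, then by (F5) the averaged equation has a rest point at or below $x_1$, and the claim follows. Assume that they are not all parallel.

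{\it (1) An extremal schedule.} By (F1), (F2) and compactness, there is a smallest $x_0$ such that $P_w(x_0)\le x_0$ for some schedule. Fix such a $w$, and note that $x_0\le x_1$. No schedule maps $x_0$ strictly below itself, since $x_0$ could then be lowered. Hence
\[
P_w(x_0)=x_0=\min_{w'}P_{w'}(x_0).
\]
The cycle through $x_0$ satisfies $x(t)\ge x_0$, because shifted schedules are admissible. Let $\ell$ be its adjoint curve. By (\ref{var}) and convexity, $w$ minimizes the linear functional $\int\sum_iw'_i\,\ell\cdot v_i\,\dd t$ over all schedules $w'$.

{\it (2) Multipliers.} Replace the last condition in (\ref{sched}) by $\int w'_i\,\dd t=W_i$. The minimum of the functional is a convex function of $W$ on the simplex $W_i\ge0$, $\sum_iW_i=m$. At the relative interior point $(1,\dots,1)$ it has a subgradient $(\lambda_1,\dots,\lambda_m)$. Then $w$ minimizes $\int\sum_iw'_i(\ell\cdot v_i-\lambda_i)\,\dd t$ with no integral constraint. Consequently $w_i(t)>0$ only if $i$ attains the minimum in
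\[
H(t)=\min_j\,(\ell(t)\cdot v_j-\lambda_j).
\]
The function $H$ is Lipschitz. Where $H$ and $\ell$ are differentiable, $\dot H=\dot\ell\cdot v_i$ for every minimizing $i$. Averaging with the weights $w_i$ gives $\dot H=\dot\ell\cdot u=0$, by (\ref{adj}). We add a constant to all $\lambda_i$ to make $H\equiv0$. Then $\ell(t)$ lies on the boundary of
\[
K=\{z:\ z\cdot v_i\ge\lambda_i\ \text{for all }i\},
\]
and for $z\in K$
\begin{equation}
\label{nn}
u(t)\cdot(z-\ell(t))=\sum_iw_i(t)\,(z\cdot v_i-\lambda_i)\ge0 .
\end{equation}

{\it (3) The curve runs clockwise along $\partial K$.} Suppose that $K$ lies in a line. Then $u$ is normal to this line by (\ref{adj}), so (\ref{nn}) vanishes. Every season is used, and therefore $z\cdot v_i=\lambda_i$ for all $i$ and all $z\in K$. But $\ell$ is not constant, since $\int u\,\dd t\ne0$. So $K$ has two points and all $v_i$ are parallel, which we excluded.

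Thus $K$ has an interior point. Inserting it in (\ref{nn}) shows that $u\ne0$, and so $\dot\ell\ne0$, almost everywhere. A Lipschitz curve has zero derivative almost everywhere on the set of times at which it takes a given value. Hence $\ell$ spends zero time at the vertices of $K$. Inside an edge exactly one constraint is active, because the directions of the $v_i$ are distinct. It follows that each $v_i$ is the inward normal of an edge, and that $u=v_i$ while $\ell$ is on this edge. By (\ref{adj}), $\ell$ moves strictly clockwise, with a speed that depends only on its position.

{\it (4) Merging the excursions.} The curve stays in the half-plane $\mathcal H=\{z_2\ge e^{x_0}z_1\}$, and it starts and ends on the boundary line $\mathcal R$ of $\mathcal H$. It uses non-parallel edges, so it makes at least one excursion away from $\mathcal R$. This excursion and the chord joining its ends (possibly a point) form a simple closed curve in the boundary of the convex set $K'=K\cap\mathcal H$. They therefore form all of that boundary. In particular $K'$ is the convex hull of the excursion, so it is compact and lies in the open quadrant.

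Every excursion must then follow the same arc at the same speed. Let $k\ge1$ be their number. Each season on the arc acts for a time $1/k$ per excursion. If a positive time remains outside the excursions, it is spent on an edge of $K$ contained in $\mathcal R$. The season $v_0$ of that edge points into $\mathcal H$, so that
\begin{equation}
\label{v0}
v_0\cdot\eta(y)\le0\qquad\text{for }y\le x_0 .
\end{equation}

Up to a shift of time, the environment in the lemma is therefore one excursion slowed by the factor $\sigma k$, followed by $v_0$ if this season is present. Apply Lemma \ref{slow} to one excursion, with the set $K'$ and the factor $\sigma k$. The function $y$ starts and ends at $y_0=S(x_0)\le x_0$. By (F4) and (\ref{v0}), the solution starting at $y_0$ is at or below $y_0$ after one period. Now (F2) and (F3) give the required cycle. \done

\subsection{The rearrangement theorem}
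\label{general}

We arrive at our main result.

\begin{theorem}
\label{main}
Let $\nu$ be a climate with $\ba>0$. Suppose that some calendar for $\nu$ has a cycle $p(t)$ at period $T$. Then every clockwise calendar for $\nu$ has, at every period $T'\ge T$, a cycle $p^*(t)$ with
\[
\min_t p^*(t)\le\min_t p(t).
\]
\end{theorem}

{\it Proof.} Take $N\ge4$ equally spaced unit vectors $e_1,\dots,e_N$, numbered clockwise. Write each season as $u=\sum_i\rho_i(u)e_i$, where $\rho_i\ge0$ and only the two vectors that bound the sector of $u$ are used. For the given environment put
\begin{equation}
\label{vi}
v_i=e_i\int_0^T\rho_i(u(t))\,\dd t ,
\end{equation}
and discard the zero vectors. The $v_i$ depend only on $\nu$ and $T$, and their sum is $T\bar u$. We have $u(t)=\sum_ic_i(t)v_i$ with $c_i\ge0$ and $\int_0^Tc_i\,\dd t=1$. In the time $s=\int\sum_ic_i\,\dd t$ the environment is a schedule, and the cycle passes through the same frequencies. So Lemma \ref{finite} applies with $x_1=\min_tx(t)$ and $\sigma=T'/T$.

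Let $u^*$ be a clockwise environment for $\nu$ with period $T'$. It stays in the sector between $e_i$ and $e_{i+1}$ during one interval of time. Define $u^N$ to be $[\rho_i(u^*)+\rho_{i+1}(u^*)]\,e_i$ on an initial part of this interval, and $[\rho_i(u^*)+\rho_{i+1}(u^*)]\,e_{i+1}$ on the rest. Place the cut so that $u^N$ and $u^*$ have the same integral over the interval. Then $u^N\to u^*$ uniformly as $N\to\infty$.

Up to a change of time, $u^N$ is the clockwise environment of Lemma \ref{finite}. It therefore has a cycle whose minimum is at most $x_1$. By (F2) these minima are bounded below, and the cycles are uniformly Lipschitz. A subsequence converges to the required cycle of $u^*$. \done

Exchanging the morphs maps $(\alpha,\beta)$ to $(-\beta,-\alpha)$. Reversing time maps $u(t)$ to $-u(-t)$. Each operation reverses the sense of rotation, so Theorem \ref{main} has four forms:
\begin{center}
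\begin{tabular}{|c|c|c|}
\hline
~assumption~ & ~extreme over all cycles of all calendars~ & ~reached by~\\
\hline
$\ba>0$ & lowest $p$ & clockwise\\
$\ba<0$ & lowest $p$ & ~anticlockwise~\\
$\bb>0$ & highest $p$ & clockwise\\
$\bb<0$ & highest $p$ & anticlockwise\\
\hline
\end{tabular}
\end{center}
For a protected polymorphism, for example, the two sorted calendars give the exact bounds on the long-time frequencies under any order of the seasons.

\section{Fitness and stability}
\label{fit}

The exponent of a cycle is
\[
\chi=T^{-1}\ln P'=\overline{pq(\beta-\alpha)} .
\]
A stable cycle has $\chi\le0$. For genetic selection, $a_{12}=a_{21}$, the mean fitness is $\Phi=p^2a_{11}+2pq\,a_{12}+q^2a_{22}$.

\begin{theorem}
\label{fitness}
On every cycle of every periodic environment,
\begin{equation}
\label{chi}
\chi=\overline{p\beta}=-\overline{q\alpha}.
\end{equation}
If $a_{12}=a_{21}$, then also $\chi=\overline{\Phi}-\bar a_{12}$.
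\end{theorem}

{\it Proof.} The quantities $p\dot x$ and $q\dot x$ are the time derivatives of $-\ln q$ and $\ln p$, so their averages vanish:
\[
\overline{pq\alpha}+\overline{p^2\beta}=0,\qquad \overline{q^2\alpha}+\overline{pq\beta}=0 .
\]
The first relation gives $\chi=\overline{p\beta}$, and the second gives $\chi=-\overline{q\alpha}$. Together they give $\chi=\overline{p^2\beta-q^2\alpha}$. For symmetric pay-offs, $p^2\beta-q^2\alpha=\Phi-a_{12}$. \done

On a stable genetic cycle we thus have $\overline\Phi\le\bar a_{12}$. If $\bb>0$ then $\bar a_{12}<\bar a_{11}$, and if $\ba<0$ then $\bar a_{12}<\bar a_{22}$. In either case the polymorphic population is less fit than the better monomorphic one. This effect was found in \cite{abh} for rapid environments. It holds for every calendar and period.

\section{Climates that allow polymorphism}
\label{clim}

\begin{theorem}
\label{climate}
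A climate has a stable cycle for some calendar and some period if and only if either $\ba>0>\bb$, or both of the following conditions hold.

(i) The climate is not concentrated on a closed half-plane whose boundary passes through the origin.

(ii) For every $(c_1,c_2)\ne(0,0)$,
\begin{equation}
\label{crit}
\overline{\max(c_1\alpha,\,c_2\beta)}>0 .
\end{equation}
\end{theorem}

In the protected case every calendar and period have a stable cycle, by (F2) and (F3). For the rest of this section we assume that polymorphism is not protected.

\subsection{Necessity}

Let a stable cycle be given. The argument for (i) is of the same type as that in \cite{agg}. If (i) fails, then $n\cdot Ju\ge0$ at almost all times for some $n\ne0$. Equality cannot hold throughout, since by (F5) a stable cycle would then require $\ba>0>\bb$. Hence $n\cdot J\bar u>0$, and by (\ref{adj})
\[
0<n\cdot\ell(t+T)-n\cdot\ell(t)=(e^{-\chi T}-1)\;n\cdot\ell(t).
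\]
As $\chi\le0$, we get $n\cdot\eta>0$ along the cycle. There $h(u,x)$ has zero average, because it is a time derivative. It is non-increasing in $x$ by (\ref{h}), and so
\[
h(\bar u,\min x)\ge0\ge h(\bar u,\max x).
\]
The function $h(\bar u,\cdot)$ is strictly decreasing. Thus $q\ba+p\bb$ changes sign from positive to negative inside $(0,1)$. This means $\ba>0>\bb$, a contradiction.

We turn to (ii). By (i), $c_1\alpha-c_2\beta$ takes both signs on sets of positive measure. Hence
\begin{equation}
\label{mix}
\overline{\max(c_1\alpha,c_2\beta)}>\overline{(1-\phi)c_1\alpha+\phi c_2\beta}
\end{equation}
whenever $0<\phi(t)<1$, and also for $\phi\equiv0$ and $\phi\equiv1$. In each of the following cases one of these choices makes the right-hand side non-negative.

-- If $c_1=0$, take $\phi\equiv0$. If $c_2=0$, take $\phi\equiv1$.

-- If $c_1c_2>0$, take $\phi=(p/c_2)/(q/c_1+p/c_2)$. The right-hand side is the average of $\dot x/(q/c_1+p/c_2)$, which is zero.

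-- If $c_1>0>c_2$, take $\phi=p$. By (\ref{chi}) the right-hand side is $-\chi(c_1-c_2)\ge0$.

-- If $c_1<0<c_2$, recall that $\ba\le0$ or $\bb\ge0$. Take $\phi\equiv0$ or $\phi\equiv1$, respectively.

\subsection{Sufficiency}

The vectors $\int\phi(u)\,u\,\dd\nu$, with $\phi\ge0$ bounded, form a convex cone. By (i) this cone is the whole plane. Choose $\phi_1,\dots,\phi_4$ that give the vectors $(-1,-1)$, $(2,2)$, $(-1,-1)$ and $(1,-1)$. For small $\delta>0$ the measure $\nu'=(1-\delta\sum_j\phi_j)\,\nu$ is positive. It still satisfies (\ref{crit}), by compactness of the circle $|c|=1$.

The pairs
\[
\Big(\int\phi\,\alpha\,\dd\nu',\ \int(1-\phi)\,\beta\,\dd\nu'\Big),\qquad 0\le\phi\le1,
\]
form a compact convex set. Its support function is $\int\max(c_1\alpha,c_2\beta)\,\dd\nu'$, so the set contains $(0,0)$. We have thus split $\nu$ into six positive measures, over which $u$ has the integrals
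\begin{equation}
\label{six}
(-\delta,-\delta),\quad(0,b),\quad(2\delta,2\delta),\quad(a,0),\quad(-\delta,-\delta),\quad(\delta,-\delta),
\end{equation}
for some $a$ and $b$.

Let these six vectors act in this order, each for a time $T$, and start from $x\in[-1,1]$. The first, third and fifth stages translate $x$ by $-\delta T$, $2\delta T$ and $-\delta T$. During the second stage $p=O(e^{-\delta T})$, and during the fourth $q=O(e^{-\delta T})$. These two stages change $x$ only by $O(Te^{-\delta T})$. In the last stage $\dot x=-\delta\tanh(x/2)$. For large $T$ the composition therefore maps $[-1,1]$ into $(-1,1)$.

Fix such a $T$, and divide the period into six intervals in proportion to the masses of the six measures. Fill each interval with $N$ compressed copies of a function distributed according to the corresponding normalized measure. The result is a calendar for $\nu$. As $N\to\infty$, its period map converges to the composition above, by (F1). For large $N$, (F3) gives a stable cycle. This completes the proof of Theorem \ref{climate}. \done

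The construction explains (\ref{crit}). Almost the whole year is divided into two parts. One part is neutral when morph 1 is rare, and the other is neutral when it is common.

\section{Emergence of polymorphism}
\label{emer}

In this section morph 1 is favoured on average at all frequencies:
\begin{equation}
\label{dom}
\ba>0,\qquad \bb>0 .
\end{equation}
The averaged equation then predicts its fixation. Given (i), inequality (\ref{crit}) is automatic unless $c_1,c_2<0$. So (ii) reduces to
\begin{equation}
\label{kappa}
\overline{\min(\alpha,\kappa\beta)}<0\qquad\text{for all }\kappa>0 .
\end{equation}

\subsection{The critical period}

\begin{theorem}
\label{period}
Each climate satisfying (\ref{dom}) has a critical period $T_*\in(0,\infty]$ with the following properties.

(a) If $T<T_*$, then $p(t)\to1$ from every $p(0)>0$, under every calendar. This remains true if a different calendar for the climate is used in each period.

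(b) If $T>T_*$, every clockwise calendar has a stable cycle.

(c) $T_*$ is finite if and only if (i) and (\ref{kappa}) hold.

(d) Under an anticlockwise calendar, $p(t)\to1$ from every $p(0)>0$, whatever the period.
\end{theorem}

{\it Proof.} For a given calendar put $\Delta(T)=\inf_x[P(x)-x]$. By (F1) and (F2), $\Delta$ is continuous, and a cycle exists exactly when $\Delta\le0$. For small $T$ we have $\Delta>0$, because $P(x)-x=T\,\bar u\cdot\eta(x)+O(T^2)$ uniformly in $x$. If the calendar has a cycle at all, it therefore has a smallest such period. At that period $\Delta=0$, and the infimum is attained on a cycle with $P'=1$. The adjoint curve of this cycle is closed. It does not lie in a line, since (\ref{adj}), (F5) and (\ref{dom}) would then exclude cycles.

Let $T_*$ be this smallest period for a clockwise calendar, or $\infty$ if there is none. By Theorem \ref{main} it is the same for all clockwise calendars, and no calendar has a cycle at $T<T_*$.

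{\it (a)} For large $N$, the environment $u^N$ of section \ref{general}, with $T'=T$, has no cycle. Otherwise its cycles, which are uniformly bounded by (F2), would accumulate on a cycle of $u^*$. By Lemma \ref{finite}, $P_w(x)>x$ for all $x$ and all schedules of the vectors (\ref{vi}). By (F1), (F2) and compactness, $P_w(x)-x$ has a positive lower bound. Every calendar for the climate gives such a schedule, so $x$ gains at least a fixed amount in each period.

{\it (b)} Consider the closed adjoint curve at $T_*$. By (\ref{cw}) and (\ref{adj}), its tangent turns monotonically through one clockwise revolution. So the curve goes once around a convex set $K$ with non-empty interior, and $u$ is an inward normal, as in (\ref{normal}). Apply Lemma \ref{slow} with $\sigma=T/T_*>1$. By (F4) there is a point with $P(y)<y$ at period $T$. Then (F2) and (F3) give a stable cycle.

{\it (c)} This follows from (a), (b) and Theorem \ref{climate}.

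{\it (d)} Suppose that an anticlockwise calendar has a cycle, and take the smallest such period. The closed adjoint curve again bounds a convex set, but now $u$ is an outward normal. Lemma \ref{slow} with $\sigma<1$, together with (F4), gives $\Delta\le0$ at a shorter period. This is a contradiction, so $\Delta>0$ at all periods. \done

Thus for every $T>T_*$, the same seasons maintain a polymorphism in one order and lead to fixation in the reversed order.

\subsection{The least selection that saves a morph}

Let $\alpha^\pm=\max(\pm\alpha,0)$, and define $\beta^\pm$ likewise. Put
\begin{equation}
G=T\sqrt{\ba\bb},\qquad L=\frac12\int_0^T(\alpha^-+\beta^-)\,\dd t .
\end{equation}
Here $G$ measures the net selection against morph 2 per period, and $L$ measures the total selection in its favour.

\begin{theorem}
\label{iso}
If a periodic environment satisfies (\ref{dom}) and has a cycle, then
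\begin{equation}
\label{sharp}
L\ge\Lambda(G)\equiv r+1-e^{-r},\qquad\text{where}\quad 4\sinh^2(r/2)=G,\quad r>0 .
\end{equation}
For every $G>0$, equality is attained by an environment with four seasons.
\end{theorem}

{\it Proof.} Let $A_\pm=\int_0^T\alpha^\pm\dd t$ and $B_\pm=\int_0^T\beta^\pm\dd t$. Use (\ref{vi}) with the four coordinate directions. By Lemma \ref{finite}, the clockwise sequence
\begin{equation}
\label{four}
(A_+,0),\quad(0,-B_-),\quad(-A_-,0),\quad(0,B_+),
\end{equation}
with each vector acting for a unit time, has a cycle. Shorten all four times by the factor $s\le1$ that brings this calendar to its critical period. As shown above, the adjoint curve then bounds a convex set with interior. By (\ref{adj}) this set is a rectangle $[a_1,b_1]\times[a_2,b_2]$.

Let $r_j=\ln(b_j/a_j)$. Equation (\ref{adj}) gives
\[
\alpha\,\dd t=(\ell_1^{-1}+\ell_2^{-1})\,\dd\ell_2,\qquad \beta\,\dd t=-(\ell_1^{-1}+\ell_2^{-1})\,\dd\ell_1 .
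\]
Integrating along the four sides, we get
\begin{align*}
sA_+&=r_2+\frac{b_2-a_2}{a_1},& sA_-&=r_2+\frac{b_2-a_2}{b_1},\\
sB_+&=r_1+\frac{b_1-a_1}{a_2},& sB_-&=r_1+\frac{b_1-a_1}{b_2}.
\end{align*}
Put $\hat r=(r_1+r_2)/2$. These relations and the inequality of arithmetic and geometric means give
\begin{equation}
\label{rect}
sG=4\sinh\frac{r_1}{2}\,\sinh\frac{r_2}{2},\qquad sL\ge\hat r+\sqrt{sG}\;e^{-\hat r/2}.
\end{equation}
Define $r_0>0$ by $4\sinh^2(r_0/2)=sG$. Since $\ln\sinh$ is concave, $\hat r\ge r_0$. In this range the last expression in (\ref{rect}) increases with $\hat r$, because $\sqrt{sG}\,e^{-r_0/2}=1-e^{-r_0}<1$. Hence $sL\ge\Lambda(sG)$. Finally, $\Lambda(0)=0$ and $\Lambda'(G)=1/(e^r-1)$ is decreasing. So $\Lambda(sG)\ge s\Lambda(G)$, and (\ref{sharp}) follows.

For equality take (\ref{four}) with $A_+=B_+=r+e^r-1$ and $A_-=B_-=r+1-e^{-r}$. Direct integration of (\ref{eq}) shows that the four seasons carry $x$ through $0\to r\to0\to-r\to0$. Here $G=e^r+e^{-r}-2=4\sinh^2(r/2)$. \done

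For small $G$ the bound is $\Lambda(G)\sim2\sqrt G$. For large $G$ it is $\Lambda(G)=\ln G+1+o(1)$. With the right order of seasons, a morph can thus survive an adverse selection that is exponentially larger than the selection in its favour.

\subsection{Comparison with the rapid limit}

In our notation, the first-order condition of \cite{abh} for the emergence of polymorphism is $C\ge(\sqrt{\ba}+\sqrt{\bb})^2$. Here $CT$ is the area enclosed clockwise by the curve $\int_0^t(u-\bar u)\,\dd s$. For a small square of side $L$ and $\ba=\bb$, this condition becomes $L^2\ge4G$, in agreement with (\ref{sharp}).

The example studied numerically in \cite{abh} is
\begin{equation}
\label{ex}
\alpha=\bar A-\sin\omega t,\qquad \beta=\alpha-\cos\omega t .
\end{equation}
The seasons lie on an ellipse, and $\alpha\dot\beta-\beta\dot\alpha=\omega(\bar A\sin\omega t-1)$. For $0<\bar A<1$ the calendar is therefore clockwise, and (i) holds. The oscillating part of $\alpha-\kappa\beta$ has amplitude $R=\sqrt{(1-\kappa)^2+\kappa^2}\ge(1+\kappa)/\sqrt5$. Its mean modulus $2R/\pi$ cannot decrease when a constant is added. Hence
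\[
2\,\overline{\min(\alpha,\kappa\beta)}=(1+\kappa)\bar A-\overline{|\alpha-\kappa\beta|}\le(1+\kappa)\Big(\bar A-\frac{2}{\pi\sqrt5}\Big).
\]
So (\ref{kappa}) holds for $0<\bar A<2/(\pi\sqrt5)\approx0.28$, which includes the values used in \cite{abh}. For each such $\bar A$, Theorem \ref{period} gives a single critical frequency. Morph 1 is fixed above it, and a stable polymorphism exists at every positive frequency below it. In particular, the effect is not confined to a window of intermediate frequencies.

\section{The prisoner's dilemma}
\label{pd}

Let morph 1 defect and morph 2 cooperate. Then $\alpha$ and $\beta$ are the gains from defecting against a cooperator and against a defector, respectively. If the averaged game is a prisoner's dilemma, (\ref{dom}) holds. The clockwise order of the four quadrants is
\[
\text{prisoner's dilemma}\ \to\ \text{snowdrift}\ \to\ \text{harmony}\ \to\ \text{stag hunt}.
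\]

By Theorem \ref{period}, a given mixture of games can sustain cooperation under some periodic order exactly when (i) and (\ref{kappa}) hold. The clockwise order does so at the shortest possible period, and the reversed order never does. By the first and third rows of the table in section \ref{general}, the clockwise order has two further properties at any $T\ge T_*$. Its cycles reach the highest frequency of cooperators, and it can sustain them from the lowest initial frequency, for a suitable starting phase.

The role of the order is easy to see. The snowdrift game favours the rarer strategy, and it comes just after defection has spread. The stag hunt favours the commoner strategy, and it comes just after cooperation has spread. Both then work for the cooperators, even if their pay-offs cancel in the average.

\section{Summary and open problems}
\label{sum}

For two morphs in continuous time, Theorem \ref{climate} completes the invasion criterion to a necessary and sufficient condition on the climate. When the mean invasion rates are non-zero, the extreme frequencies over all orders of the seasons are reached by the sorted calendars (Theorem \ref{main}). When one morph is favoured on average, the other can be stably maintained at all periods above a critical one and at no period below it (Theorem \ref{period}). The selection needed for this obeys the sharp bound (\ref{sharp}). In genetic selection the resulting polymorphism always has a lower mean fitness than the favoured homozygote.

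Several questions remain open.

-- For $\ba<0<\bb$ an unstable cycle always exists, and Theorem \ref{climate} says when a stable one is possible. We have not determined the shortest period at which it appears.

-- With three or more morphs the seasons have no natural cyclic order. We do not know the extremal calendars, or an explicit analogue of (\ref{crit}).

-- Slow cycles can bring a morph close to extinction. In a finite population this may restore an optimal intermediate period.

-- The proofs use continuous time and the absence of mutation. It would be useful to know whether a rearrangement theorem holds for the discrete generations of \cite{haldane}.

\appendix

\section{Properties of the period map}
\label{app}

{\it (F1)} Monotonicity follows from the uniqueness of solutions. Analyticity follows from Picard iteration with complex initial values. If $u_k\to u$ weak-$*$ with a common bound, and the initial values converge, then the solutions are uniformly Lipschitz. Every uniform limit solves the integral form of (\ref{eq}), so the solutions converge.

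{\it (F2)} We have
\[
P(x)-x=T\ba+\int_0^Tp\,(\beta-\alpha)\,\dd t=T\bb-\int_0^Tq\,(\beta-\alpha)\,\dd t .
\]
Since $|\dot x|\le\sup|u|$, the frequency $p(t)$ tends to zero uniformly as $x\to-\infty$. The same holds for $q(t)$ as $x\to+\infty$.

{\it (F3)} The intermediate value theorem gives a fixed point. In the strict case, the analytic function $P(x)-x$ has finitely many zeros in $[x_1,x_2]$. At one of them it changes from positive to negative. This fixed point attracts, because $P$ is increasing.

{\it (F4)} The difference $d=y-x$ starts at zero and satisfies $\dot d=c(t)d+f(t)$. Here $c$ is bounded and $f=\dot y-u\cdot\eta(y)\ge0$. Variation of constants gives both statements.

{\it (F5)} If $u(t)=c(t)v$, then $P$ is the flow of $\dot x=v\cdot\eta(x)$ over the time $\int_0^Tc\,\dd t$.

\end{document}
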